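\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\def\XX{\mathbb X}
\def\BB{\mathbb B}
\def\RR{\mathbb R}
\def\Sp{\mathbb S}
\def\PP{\mathbf P}
\def\A{\mathcal A}
\def\R{\mathcal R}
\def\e{\varepsilon}
\def\tn{|\!|\!|}
\def\ip#1#2{\langle #1,#2\rangle}

\title{A Faber theorem for minimum Sobolev norm interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We ask whether minimum Sobolev norm interpolation by diffusion polynomials converges for every function for which its data are defined. Suppose that derivatives of order up to $r$ are prescribed at $M$ points of a compact manifold of dimension $q\ge2$, and that a Sobolev norm of order $r+\sigma$ is minimized, where $\sigma>q/2$. We prove that, wherever the points are placed, the process diverges in $C^r$ for some $f\in C^r$ unless the number of coefficients is at least of order $M^{4\sigma/(4\sigma-q+1)}$. This number suffices for all quasi-uniform points on the sphere, and for suitable points on every manifold. At the customary degree $N\sim M^{1/q}$, the Lebesgue constant for quasi-uniform points is at least of order $N^{(q-1)/2}$. Tapering the norm near the top degree removes the divergence.
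\end{abstract}

\section{Introduction}

A classical theorem of Faber says that no choice of nodes makes Lagrange interpolation on an interval converge uniformly for all continuous functions. The classical remedy is to allow more coefficients than there are conditions. Fej\'er's process doubles the degree at the Chebyshev nodes, and for arbitrary nodes, a degree proportional to the reciprocal of their angular separation is enough \cite[Chapter II]{SV}. In several variables the obstruction is larger: every projection onto the spherical polynomials of degree $N$ on $\Sp^q$ has uniform norm at least $cN^{(q-1)/2}$ \cite{Dau}. The remedy is still available, since nearly best approximants which interpolate at points of minimal separation $\eta$ exist in degree $N\sim\eta^{-1}$ \cite{MNSW}.

The last result does not say how to find such an interpolant. Chandrasekaran, Jayaraman and Mhaskar \cite{CJM} proposed to use the interpolant of minimum Sobolev norm (MSN). Chandrasekaran, Gorman and Mhaskar \cite{CGM} extended this method to derivative data on manifolds. They show that a degree $N\sim\eta^{-1}$ is again feasible, and that the interpolants converge where the nodes accumulate, provided that the target belongs to the Sobolev space whose norm is minimized.

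This leaves Faber's own question. Does the method converge for \emph{every} continuous function or, if derivatives of order $r$ are prescribed, for every function in $C^r$? We have not found this question in the literature. The closest results concern $N=\infty$, when the interpolant is a spline. Hangelbroek, Narcowich and Ward \cite{HNW,HNW2} proved that Sobolev splines of integer order have bounded Lebesgue constants, for function values at quasi-uniform nodes. Li \cite{Li} proved that for fixed nodes the MSN interpolants tend to the spline as $N\to\infty$. Univariate problems with other coefficient norms are studied in \cite{WW}.

These results suggest a positive answer. We show that the answer is negative, and determine the order of the least degree at which convergence is restored. It is a power of $\eta^{-1}$ strictly larger than the first. The theorem on projections cannot be applied here, because the range of the MSN operator may be a very small subspace of the polynomials. We use instead the fact that the diagonal of this operator in the eigenfunction basis is nonnegative.

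Section~\ref{main} states the results, and Section~\ref{ass} gives the precise hypotheses. Kernel estimates are collected in Section~\ref{prep}. Sections~\ref{trace} and~\ref{stab} contain the main steps for the lower and upper bounds respectively, and the proofs are completed in Section~\ref{proofs}.

\section{Main results}\label{main}

Let $\XX$ be a compact Riemannian manifold of dimension $q\ge2$, with distance $\rho$ and volume measure $\mu$. Let $\{\phi_k\}$ be a real orthonormal basis of eigenfunctions of the nonnegative Laplace--Beltrami operator, with $\Delta\phi_k=\lambda_k^2\phi_k$ and $\lambda_k\ge0$. We write $\hat f(k)=\ip f{\phi_k}$ and
$$
\Pi_N=\mathrm{span}\{\phi_k:\lambda_k<N\},\qquad
\|f\|_{C^j}=\max_{i\le j}\|\nabla^if\|_\infty .
$$
We fix an integer $r\ge0$, a real number $\beta$ with
$$
\sigma:=\beta-r>q/2,
$$
and a mask $b$ of type $\beta$, for example $b(t)=(1+t^2)^{-\beta/2}$. This is the range of $\beta$ in \cite{CGM} for $p=2$. The Sobolev space $H^\beta$ is normed by
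$$
\|f\|_b^2=\sum_k b(\lambda_k)^{-2}|\hat f(k)|^2 .
$$

A \emph{scheme} prescribes, at each of finitely many nodes, some linear combinations of derivatives of order at most $r$. A node is \emph{principal} if one of these has order exactly $r$. A scheme is \emph{$\eta$-uniform} if its nodes are $\eta$-separated, and function values as well as principal nodes occur within distance $O(\eta)$ of every point. Section~\ref{ass} makes these terms quantitative.

A degree $N\ge1$ is \emph{feasible} if every $f\in C^r$ has the same data as some $P\in\Pi_N$. Among these $P$, the one with the least $\|P\|_b$ is denoted by $\PP_Nf$. Then $\PP_N$ is a nonzero linear projection, and our object of study is
$$
\Lambda_N=\|\PP_N\|_{C^r\to C^r}\ge1 .
$$
For $r=0$ this is the usual Lebesgue constant.

\medskip\noindent
\textbf{Constant convention.} \emph{The letters $c,c_1,\dots$ stand for positive constants which may change from one occurrence to the next. They may depend on the fixed objects of Section~\ref{ass}, on orders of differentiation, and on a decay exponent $K$ which can be taken as large as we please. They do not depend on the scheme or on $N$. We write $A\sim B$ if $A\le cB$ and $B\le cA$.}
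\medskip

The first theorem requires no density of the nodes, and its second part requires no separation either.

\begin{theorem}\label{lower}
Let a scheme have at least $M\ge1$ principal nodes, let $N$ be feasible, and put
$$
\Theta(M,N)=(M/N^q)^{2\sigma/q}N^{(q-1)/2}.
$$
{\rm(a)} If $M$ of the principal nodes are $1/N$-separated, then $\Lambda_N\ge c\,\Theta(M,N)$.\\
{\rm(b)} In all cases, $\Lambda_N^{1+\delta}\ge c(\delta)\,\Theta(M,N)$ for every $\delta>0$.
\end{theorem}

An $\eta$-uniform scheme has $M\sim\eta^{-q}$ principal nodes. In this case we write
\begin{equation}\label{theta}
\Theta=(N\eta)^{-2\sigma}N^{(q-1)/2},\qquad \e=(N\eta)^{q-2\sigma}.
\end{equation}
The next theorem shows that the lower bound is sharp.

\begin{theorem}\label{upper}
There is $c^*\ge3$ such that, if $0<\eta\le1$ and $N\eta\ge c^*$, then $N$ is feasible for every $\eta$-uniform scheme, and the following statements hold.\\
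{\rm(a)} If $\XX=\Sp^q$, then every $\eta$-uniform scheme satisfies
$$
c_1(1+\Theta)\le\Lambda_N\le c_2(1+\eta^{-c\e}\Theta).
$$
In particular, $\Lambda_N\sim1+\Theta$ as soon as $\e\log(1/\eta)\le1$.\\
{\rm(b)} On every $\XX$, the displayed inequalities hold with $(N\eta)^{q/2}\Theta$ in place of $\Theta$ in the upper bound.\\
{\rm(c)} On every $\XX$, if $\e\log^2N\le c_3$, then the points of any $3\eta$-separated set can be moved by at most $\eta$ each, so that every $\eta$-uniform scheme on the resulting set satisfies $\Lambda_N\sim1+\Theta$.
\end{theorem}

Thus, when $N\eta$ is a large constant, as in \cite{CGM}, the order of $\Lambda_N$ lies between $N^{(q-1)/2}$ and $N^{(q-1)/2+c\e}$. Our main theorem gives the number of coefficients needed for convergence.

\begin{theorem}\label{critical}
Let
$$
\kappa=\frac{4\sigma}{4\sigma-q+1}.
$$
Consider a sequence of schemes with $M_n\to\infty$ principal nodes and feasible degrees $N_n$, and let $\PP^{(n)}$ be the corresponding operators.\\
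{\rm(a)} If $\liminf M_n^{-\kappa}\dim\Pi_{N_n}=0$, then $\sup_n\|\PP^{(n)}f\|_{C^r}=\infty$ for some $f\in C^r$.\\
{\rm(b)} Let $\liminf M_n^{-\kappa}\dim\Pi_{N_n}>0$, and let the $n$-th scheme be $\eta_n$-uniform. Then $(\eta_n,N_n)$ satisfies the hypotheses of Theorem~\ref{upper}(c) for large $n$. If $\XX=\Sp^q$, or if the nodes are those constructed in Theorem~\ref{upper}(c), then $\PP^{(n)}f\to f$ in $C^r$ for every $f\in C^r$.
\end{theorem}

\begin{example}
Prescribe values and gradients at quasi-uniform points of $\Sp^2$, and take $\beta=4$. Then $\kappa=12/11$. Among degrees $N\ge c^*/\eta$, the interpolants converge in $C^1$ for all $f\in C^1$ if and only if $N\eta^{12/11}$ stays bounded away from zero.
\end{example}

The divergence is caused by the abrupt end of the spectrum. We fix a smooth even function $h$, equal to $1$ on $[0,1/2]$, positive and nonincreasing on $[0,1)$, and zero on $[1,\infty)$.

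\begin{theorem}\label{taper}
For an $\eta$-uniform scheme on any $\XX$ and $N\eta\ge c^*$, let $\widetilde\PP_Nf$ minimize
$$
\sum_{\lambda_k<N}\frac{|\hat P(k)|^2}{h(\lambda_k/N)\,b(\lambda_k)^2}
$$
among all $P\in\Pi_N$ with the same data as $f$. Then $\|\widetilde\PP_N\|_{C^r\to C^r}\le c$, and $\widetilde\PP_Nf\to f$ in $C^r$ as $\eta\to0$, for every $f\in C^r$.
\end{theorem}

Smooth cutoffs are a standard device in summability theory, and are used in the proofs of \cite{CGM}. Here the cutoff is placed in the norm that is minimized.

\section{Assumptions}\label{ass}

\subsection{The space and the mask}
The manifold $\XX$ is smooth, compact, connected and without boundary. Balls $\BB(x,t)$ are closed. A set is $t$-separated if its distinct points are at distance at least $t$. The mask $b$ is smooth and even, and satisfies
$$
b(t)\sim(1+|t|)^{-\beta},\qquad |b^{(j)}(t)|\le c(1+|t|)^{-\beta-j},\quad j\ge1 .
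$$
Only the values $b(\lambda_k)$ matter, so the weights $(1+\lambda_k)^{-\beta}$ are included.

\subsection{The data}
We fix $\gamma\ge4$. The derivatives $\partial^\alpha f(y)$ are taken in normal coordinates centered at $y$.

\begin{definition}
A \emph{scheme} is a finite set $Y\subset\XX$ together with, for each $y\in Y$, a nonzero linear space $\mathcal L_y$ of functionals
$$
Lf=\sum_{|\alpha|\le r}a_\alpha\partial^\alpha f(y),\qquad a_\alpha\in\RR .
$$
The numbers $Lf$ are the \emph{data} of $f$. A functional is \emph{principal} if $\sum_{|\alpha|=r}a_\alpha^2=1$ and $|a_\alpha|\le\gamma$ for all $\alpha$. A node $y$ is principal if $\mathcal L_y$ contains a principal functional. For $0<\eta\le1$, the scheme is \emph{$\eta$-uniform} if $Y$ is $\eta$-separated, and every ball of radius $\gamma\eta$ contains a principal node and a node $y$ such that $\mathcal L_y$ contains $f\mapsto f(y)$.
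\end{definition}

For Lagrange data ($r=0$) and for Hermite data of order $r$, all nodes are principal. Interlaced values and derivatives, as in the experiments of \cite{CGM}, are also allowed.

\section{Preparatory results}\label{prep}

We write $D=\sqrt\Delta$, use the same symbol for an operator and its kernel, and put $g(t)=h(t)-h(2t)$. The function $g$ is supported in $1/4\le|t|\le1$. The estimates in this section are of a standard kind. We include proofs because we need them with derivatives.

\subsection{Known results}
The local Weyl law \cite{Hor,Xu} states that for $Lf=\sum_{|\alpha|\le j}a_\alpha\partial^\alpha f(y)$,
\begin{equation}\label{weyl}
\sum_{\lambda_k<\lambda}|L\phi_k|^2=\frac{\lambda^{q+2j}}{(2\pi)^q}\int_{|\xi|<1}\Big|\sum_{|\alpha|=j}a_\alpha\xi^\alpha\Big|^2d\xi+O\big((1+\lambda)^{q-1+2j}\big),
\end{equation}
uniformly in $y$ and in bounded coefficients. Hence $\dim\Pi_N\sim N^q$, and
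\begin{equation}\label{band}
\sum_{\lambda\le\lambda_k<\lambda+1}|\nabla^j\phi_k(y)|^2\le c(1+\lambda)^{q-1+2j}.
\end{equation}

The kernel of $\cos(tD)$ is supported in $\rho(x,y)\le|t|$. Hadamard's parametrix \cite[Chapters 1--3]{SogH} provides $t_0\in(0,1]$ such that, for $|t|\le t_0$ and $\rho(x,y)\le2t_0$, this kernel equals
\begin{equation}\label{param}
\sum_\pm\int_{\RR^q}e^{iv(x,y)\cdot\xi\pm it|\xi|}a_\pm(t,x,y,|\xi|)\,d\xi,
\end{equation}
up to a function of $(t,x,y)$ with any prescribed number of continuous derivatives. Here $v(x,y)$ denotes the normal coordinates of $y$ about $x$ in a smooth local frame, so that $|v|=\rho(x,y)$. The $a_\pm$ are symbols of order zero, which we may assume to vanish for $|\xi|\le1$.

Let $I\subset\RR^q$ be a cube of side $t\le1$, and $|u|_{\beta,I}$ the Sobolev--Slobodeckii seminorm. The Bramble--Hilbert lemma \cite{DS}, Sobolev's embedding and scaling give an algebraic polynomial $p$ of degree $<\beta$ with
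\begin{equation}\label{BH}
\|u-p\|_{C^r(I)}\le ct^{\sigma-q/2}|u|_{\beta,I}.
\end{equation}
Finally, if $u\in H^\beta$ has a zero in every ball of radius $t$, then the sampling inequality of \cite{ALT}, applied in finitely many charts, gives
\begin{equation}\label{zeros}
\|u\|_2\le ct^\beta\|u\|_b .
\end{equation}

\subsection{Localized kernels}
In this paper a \emph{bump} is an even smooth function supported in $[-2,2]$, each of whose derivatives is bounded by a constant $c$.

\begin{lemma}\label{loc}
If $H$ is a bump and $n\ge1$, then
$$
|\nabla_x^i\nabla_y^jH(D/n)(x,y)|\le cn^{q+i+j}(1+n\rho(x,y))^{-K}.
$$
\end{lemma}
\begin{proof}
Let $A=n\rho(x,y)$. If $A\le1$, we use \eqref{band} and the Schwarz inequality. Otherwise, let $H_1$ have Fourier transform $\hat H(t)h(2t/A)$. The kernel of $H_1(D/n)$ vanishes near $(x,y)$, and $|(H-H_1)(u)|\le cA^{-K}(1+|u|)^{-K}$. We apply \eqref{band} to $H-H_1$.
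\end{proof}

\begin{lemma}\label{jackson}
If $\|f\|_{C^r}\le1$, $n\ge1$ and $p=h(D/n)f$, then
\begin{gather*}
\|f-p\|_{C^j}\le cn^{j-r}\quad(j\le r),\qquad \|p\|_{C^j}\le cn^{j-r}\quad(j\ge r),\\
\|b(D)^{-2}p\|_\infty\le cn^{2\beta-r}.
\end{gather*}
\end{lemma}
\begin{proof}
We mollify $f$ in charts at scale $1/n$, using a kernel with vanishing moments up to order $r$. This gives a smooth $f_n$ which satisfies the first two estimates in place of $p$. For any bump $H$ and any $j$, Lemma~\ref{loc} gives $\|H(D/n)(f-f_n)\|_{C^j}\le cn^{j-r}$. Suppose that $H$ vanishes on $[-1/4,1/4]$, and let $2m>\max(j,r)$. Applying Lemma~\ref{loc} to $t^{-2m}H(t)$, we obtain for $n'\ge n$
$$
\|H(D/n')f_n\|_{C^j}\le c(n')^{j-2m}\|\Delta^mf_n\|_\infty\le c(n')^{j-2m}n^{2m-r}.
$$
Summation with $H=g$ over $n'=2n,4n,\dots$ gives $\|f_n-h(D/n)f_n\|_{C^j}\le cn^{j-r}$. Thus $\|f_n-p\|_{C^j}\le cn^{j-r}$, which proves the first two estimates. We have also shown that $\|H(D/n)f\|_\infty\le cn^{-r}$ if $H$ vanishes on $[-1/4,1/4]$. The third estimate follows by applying this to the dyadic pieces of $b(t)^{-2}h(t/n)$, the lowest piece contributing $O(1)$.
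\end{proof}

\subsection{Oscillating kernels}

\begin{lemma}\label{wave}
{\rm(a)} If $0<|t|\le t_0$ and $\rho(x,y)\le|t|/2$, then
$$
|\nabla_x^i\nabla_y^j\cos(tD)(x,y)|\le c|t|^{-q-i-j}.
$$
{\rm(b)} Let $\theta\in C_c^\infty(-t_0,t_0)$, and
$$
W_{\tau,\lambda}=\tau^{-1}\int\theta(t/\tau)\cos(\lambda t)\cos(tD)\,dt .
$$
If $0<1/\lambda\le\tau\le1$, then
$$
|\nabla_x^i\nabla_y^jW_{\tau,\lambda}(x,y)|\le c(\theta)\tau^{-1}\lambda^{q-1+i+j}(1+\lambda\rho(x,y))^{-(q-1)/2}.
$$
\end{lemma}
\begin{proof}
The remainder in \eqref{param} contributes $O(1)$, which is acceptable in both parts. Differentiation of \eqref{param} gives finitely many integrals of the same form, with extra factors $\xi^\alpha$, $|\alpha|\le i+j$. We write $\xi=s\omega$ with $|\omega|=1$.

In (a), $|v\cdot\omega\pm t|\ge|t|/2$. We split the integral smoothly at $s\sim1/|t|$, estimate the lower part trivially, and integrate by parts in $s$ in the upper part.

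In (b), the integral in $t$ is $O((1+\tau|s-\lambda|)^{-K})$. The integral in $\omega$ is $O((1+s\rho)^{-(q-1)/2})$, by stationary phase. Moreover, $s^{q-1+i+j}(1+s\rho)^{-(q-1)/2}$ is at most $(1+\tau|s-\lambda|)^{q-1+i+j}$ times its value at $s=\lambda$. Integration in $s$ finishes the proof.
\end{proof}

Let $S_\lambda$ be the orthogonal projection onto $\Pi_\lambda$. For $\lambda\ge1$ we put
$$
V_\lambda(x,y)=\max_{i,j\le r}\lambda^{-i-j}|\nabla_x^i\nabla_y^jS_\lambda(x,y)| .
$$
By \eqref{band},
\begin{equation}\label{Vtriv}
V_\lambda\le c\lambda^q,\qquad |V_\lambda(x,y)-V_\lambda(x',y)|\le c\lambda^{q+1}\rho(x,x').
\end{equation}
Part (a) below is a form of Hirschman's weighted inequality \cite{Hir}. The splitting in its proof follows \cite{SogR}, and \eqref{ball} is an estimate of Sogge \cite{SogL}.

\begin{lemma}\label{dirichlet}
Let $\lambda\ge1$, $t\ge1/\lambda$ and $x\in\XX$.\\
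{\rm(a)} If $f$ is supported in $\BB(x,t')$, then $\|S_\lambda f\|_{L^2(\XX\setminus\BB(x,t+t'))}\le c(t'/t)^{1/2}\|f\|_2$.\\
{\rm(b)} If $Y$ is $1/\lambda$-separated, then
$$
\int_{\rho(x,y)>t}V_\lambda(x,y)^2d\mu(y)+\lambda^{-q}\sum_{y\in Y,\ \rho(x,y)>t}V_\lambda(x,y)^2\le c\lambda^{q-1}/t .
$$
{\rm(c)} On $\Sp^q$, with $\rho=\rho(x,y)$,
$$
V_\lambda(x,y)\le c\lambda^{(q-1)/2}(\rho+1/\lambda)^{-(q+1)/2}(\pi-\rho+1/\lambda)^{-(q-1)/2}.
$$
\end{lemma}
\begin{proof}
We may assume $t\le\mathrm{diam}\,\XX$. Let $\hat\varphi=h$, and
$$
e(u)=1_{(-\lambda,\lambda)}(u)-\int_{-\lambda}^\lambda t\varphi(t(u-u'))\,du' .
$$
The kernels of $S_\lambda$ and $e(D)$ agree where $\rho>t$, and $|e(u)|\le c(1+t|u-\lambda|)^{-K}$ for $u\ge0$.

(a) Choose an even Schwartz function $\zeta\ge1_{[-1,1]}$ with $\hat\zeta$ supported in $(-t_0,t_0)$. Majorizing $1_{[n,n+1)}(D)$ by $\zeta(D-n)+\zeta(D+n)$, and using Lemma~\ref{wave}(a), we get
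\begin{equation}\label{ball}
\begin{split}
\sum_{n\le\lambda_k<n+1}|\hat f(k)|^2&\le c\int_0^{t_0}|\ip{\cos(uD)f}f|\,du\\
&\le ct'\|f\|_2^2+c\|f\|_1^2\int_{4t'}^\infty u^{-q}du\le ct'\|f\|_2^2 .
\end{split}
\end{equation}
Summation over $n$ gives $\|e(D)f\|_2^2\le c(t'/t)\|f\|_2^2$.

(b) Let $F$ be a component of $\lambda^{-i}\nabla_x^iS_\lambda(x,\cdot)$. By \eqref{band}, $\|F\|_2^2\le c\lambda^q$. Applying \eqref{band} to $e$, defined with $t/2$ in place of $t$, we see that the integral of $F^2$ outside $\BB(x,t/2)$ is at most $c\lambda^{q-1}/t$. Since $F=h(D/(2\lambda))F$, Lemma~\ref{loc} gives
$$
\lambda^{-2j}|\nabla^jF(y)|^2\le c\lambda^q\int(1+\lambda\rho(y,z))^{-K}F(z)^2d\mu(z).
$$
We integrate this over $\rho(x,y)>t$, or sum it with weight $\lambda^{-q}$. The points $z$ outside $\BB(x,t/2)$ contribute at most $c\lambda^{q-1}/t$, and the others at most $c(\lambda t)^{-1}\|F\|_2^2$.

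(c) If $n$ is the largest degree in $\Pi_\lambda$, then $S_\lambda(x,y)$ is the Jacobi polynomial $P_n^{(q/2,q/2-1)}(\cos\rho)$ times a constant of order $\lambda^{q/2}$ \cite[(4.5.3)]{Sze}. The estimate without derivatives follows from \cite[Theorem 7.32.2]{Sze}. When $(x,y)$ is replaced by $(x',y')$, the majorant changes by a factor of at most $(1+\lambda\rho(x,x'))^q(1+\lambda\rho(y,y'))^q$. We may therefore apply $h(D/(2\lambda))$ in both variables and use Lemma~\ref{loc}.
\end{proof}

\section{A trace inequality}\label{trace}

On a homogeneous space, lower bounds for projections are obtained by averaging over the group, an idea going back to Marcinkiewicz and Berman. In this section we prove a substitute which needs no group, and then estimate the quantity to which it will be applied.

\begin{theorem}\label{tracetheo}
Let $A\ge1$ and $N\ge2A$. If $T:C^r\to\Pi_N$ is a bounded linear operator with $\ip{T\phi_k}{\phi_k}\ge0$ for all $k$, then
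$$
\sum_{N-A\le\lambda_k<N}\ip{T\phi_k}{\phi_k}\le c(A)N^{(q-1)/2}\|T\|_{C^r\to C^r}.
$$
\end{theorem}

For example, taking $A$ large in \eqref{weyl}, we see that every projection onto $\Pi_N$ has norm at least $cN^{(q-1)/2}$, on any $\XX$.

\begin{proof}
We construct a multiplier which is positive below $N$ and has a uniformly small kernel. Let $a>q+2r$ be a multiple of $4$, and
$$
F(u)=\int_0^\infty t^{a-1}h(2t/t_0)\cos(tu)\,dt .
$$
Integration by parts gives $F(u)=(a-1)!\,u^{-a}+O(|u|^{-a-1})$ as $|u|\to\infty$. Hence there is $u_0\ge1$ such that $F(u)\ge u^{-a}$ for $u\ge u_0$. Put $N'=N+u_0$ and
$$
\psi(\lambda)=F(N'-\lambda)+F(N'+\lambda).
$$
Then $\psi>0$ on $[0,N]$, and $\psi\ge c(A)$ on $[N-A,N]$.

With $\theta(t)=2t_+^{a-1}g(2t/t_0)$, which is supported in $[t_0/8,t_0/2]$, we have
$$
\psi(D)=\sum_{\tau=1,\,1/2,\,1/4,\dots}\tau^aW_{\tau,N'} .
$$
Let $i,j\le r$. If $\tau\ge1/N'$ and $\rho(x,y)\ge t_0\tau/16$, Lemma~\ref{wave}(b) bounds $\nabla_x^i\nabla_y^jW_{\tau,N'}$ by $c\tau^{-(q+1)/2}N^{2r+(q-1)/2}$. If $\rho(x,y)<t_0\tau/16$, Lemma~\ref{wave}(a) gives the bound $c\tau^{-q-2r}$. If $\tau<1/N'$, the multiplier of $W_{\tau,N'}$ is $O((1+\tau\lambda)^{-K})$, and \eqref{band} gives $c\tau^{-q-2r}$ again. Consequently,
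\begin{equation}\label{psi}
|\nabla_x^i\nabla_y^j\psi(D)(x,y)|\le cN^{2r+(q-1)/2},\qquad x,y\in\XX .
\end{equation}

There are finitely many differential operators $Z_l$ of order $r$ with $\sum_lZ_l^*Z_l=\Delta^r$. For even $r$ we take $\Delta^{r/2}$. For odd $r$ we take $X_l\Delta^{(r-1)/2}$, where the vector fields $X_l$ satisfy $\sum_l(X_lf)^2=|\nabla f|^2$. Let
$$
\Psi_{l,x}=\sum_k\psi(\lambda_k)(Z_l\phi_k)(x)\,\phi_k .
$$
Since $a>q+2r$, this series converges in $C^r$, uniformly in $x$. Also, $\ip{T\phi_k}{\phi_k}=0$ for $\lambda_k\ge N$. Therefore
$$
\sum_{\lambda_k<N}\psi(\lambda_k)\lambda_k^{2r}\ip{T\phi_k}{\phi_k}=\sum_l\int_\XX(Z_lT\Psi_{l,x})(x)\,d\mu(x).
$$
By \eqref{psi}, the right side is at most $cN^{2r+(q-1)/2}\|T\|_{C^r\to C^r}$. All terms on the left are nonnegative, and we keep those with $\lambda_k\ge N-A$.
\end{proof}

The next two results show that eigenfunctions near the top degree have rough data. We use here that $q\ge2$, so that the bound in Lemma~\ref{wave}(b) decays with the distance.

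\begin{lemma}\label{gram}
There are constants $A\ge1$ and $N_0\ge2A$ with the following property. For each $J$ there is $d_J$ such that, if $N\ge N_0$ and $L_1,\dots,L_J$ are principal functionals at distinct $d_J/N$-separated points, then
$$
\sum_{N-A\le\lambda_k<N}\Big|\sum_{i=1}^Je_iL_i\phi_k\Big|^2\ge N^{q-1+2r}\sum_{i=1}^Je_i^2,\qquad e\in\RR^J .
$$
\end{lemma}
\begin{proof}
Let $\zeta_0\ne0$ be a real even Schwartz function with $|\zeta_0|\le1$ and compactly supported Fourier transform. For a large fixed $R$, the function $\zeta(u)=(1-u^2)\zeta_0(Ru)^2$ satisfies $\zeta\le1_{(-1,1)}$ and $\int\zeta>0$. Let $N\ge2A$, $\lambda_*=N-A/2$, and
$$
z(\lambda)=\zeta(2(\lambda-\lambda_*)/A)+\zeta(2(\lambda+\lambda_*)/A).
$$
Then $z\le1_{(N-A,N)}$ on $[0,\infty)$. So it is enough to bound from below the matrix with entries $B_{il}=\sum_kz(\lambda_k)L_i\phi_k\,L_l\phi_k$.

For a principal functional, the integral in \eqref{weyl} is at least $c$. We integrate $z$ against \eqref{weyl}, and integrate by parts in the remainder. For $N\ge N_0(A)$, this gives
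$$
B_{ii}\ge(c_1A-c_2)N^{q-1+2r},
$$
where $c_1,c_2$ do not depend on $A$. Fix $A$ so large that $c_1A-c_2\ge2$ and $\hat\zeta(At/2)$ is supported in $(-t_0,t_0)$. Then $z(D)$ has the form $W_{1,\lambda_*}$. Lemma~\ref{wave}(b) gives $|B_{il}|\le cd_J^{-(q-1)/2}N^{q-1+2r}$ for $i\ne l$. We choose $d_J$ so that this is at most $N^{q-1+2r}/J$.
\end{proof}

\begin{prop}\label{energy}
Let $A$ be as in Lemma~\ref{gram}. There is $M_0$ such that, if a scheme has $M\ge M_0$ principal nodes which are $1/N$-separated, and each $u_k\in H^\beta$ has the same data as $\phi_k$, then $N\ge N_0$ and
$$
\Sigma:=\sum_{N-A\le\lambda_k<N}\|u_k\|_b^2\ge cM^{2\sigma/q}N^{q-1+2r}.
$$
\end{prop}
\begin{proof}
Since $M\le cN^q$, a large $M_0$ forces $N\ge N_0$. Let $J-1$ be the dimension of the space of algebraic polynomials of degree $<\beta$ in $q$ variables. We cover $\XX$ by finitely many coordinate cubes, each relatively compact in its chart. One of them, which we identify with $[0,1)^q$, contains $M'\ge cM$ principal nodes that are $d_J/N$-separated. We discard all other nodes, and may assume $M'\ge2J$.

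Call a dyadic cube \emph{heavy} if it contains at least $J$ nodes, and \emph{light} otherwise. Let $n(t)$ be the number of heavy cubes of side $t$. In each such cube $I$ we take principal functionals at $J$ nodes, and a unit vector $e$ such that $L_I=\sum e_iL_i$ annihilates the polynomials of degree $<\beta$. By \eqref{BH},
$$
|L_I\phi_k|=|L_Iu_k|\le ct^{\sigma-q/2}|u_k|_{\beta,I}.
$$
The cubes of side $t$ are disjoint, so $\sum_I|u_k|_{\beta,I}^2\le c\|u_k\|_b^2$. Lemma~\ref{gram} now yields
\begin{equation}\label{heavy}
n(t)N^{q-1+2r}\le ct^{2\sigma-q}\,\Sigma .
\end{equation}

Let $t_1$ be the least dyadic number with $Jt_1^{-q}\le M'/2$, so that $t_1\sim M^{-1/q}$. At most $M'/2$ nodes lie in light cubes of side $t_1$. Every other node lies in a light cube whose parent is heavy and has side at most $t_1$. Thus
$$
M'/2\le2^qJ\sum_{t\le t_1}n(t).
$$
Since $2\sigma>q$, summation of \eqref{heavy} gives $MN^{q-1+2r}\le cM^{1-2\sigma/q}\,\Sigma$.
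\end{proof}

\section{A stability result}\label{stab}

Throughout this section $0<\eta\le1$, $N\eta\ge2$, and $\Theta,\e$ are given by \eqref{theta}. We compare $\PP_N$ with the spline interpolant. Let $dm(\lambda)$ be the measure $d\lambda/\lambda$ on $(N,\infty)$ plus a unit mass at $N$. The effect of truncation will be majorized by
$$
V(x,y)=\int(\lambda\eta)^{-2\sigma}V_\lambda(x,y)\,dm(\lambda).
$$
Let $\Gamma_0(x)=\BB(x,\eta)$, and $\Gamma_j(x)=\BB(x,2^j\eta)\setminus\BB(x,2^{j-1}\eta)$ for $j\ge1$. From \eqref{Vtriv}, Lemma~\ref{dirichlet}(b) and Minkowski's inequality,
\begin{equation}\label{V}
V\le c\e\eta^{-q},\qquad \int_{\Gamma_j(x)}V(x,y)^2d\mu(y)\le\frac{c\Theta^2}{2^j\eta}\quad(j\ge1).
\end{equation}
We need a discrete counterpart of this estimate.

\begin{definition}
A set $Y$ is \emph{$(\delta,T)$-regular} if for each $x\in\XX$ there are $x'\in\XX$ and functions $V',V''\ge0$ on $Y$, such that $V(x,\cdot)\le V'+V''$ on $Y$ and
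$$
\eta^q\sum_{y\in Y}V'(y)\le\delta,\qquad \eta^q\sum_{y\in Y\cap\Gamma_j(x')}V''(y)^2\le\frac{T^2}{2^j\eta}\quad(j\ge0).
$$
\end{definition}

\begin{theorem}\label{stabtheo}
There is $\delta_0>0$ with the following property. Let the scheme be $\eta$-uniform, let $\e\le\delta_0$ and $T\ge\Theta$, and let $Y$ be $(\delta_0,T)$-regular. Then $N$ is feasible, and for $f\in C^r$ and $p\in\Pi_{N/2}$,
\begin{equation}\label{stabest}
\begin{split}
\|\PP_Nf-p\|_{C^r}\le c(1+T\eta^{-c_1\e})\Big\{&\eta^{2\beta-r}\|b(D)^{-2}p\|_\infty\\
&+\max_{j\le r}\eta^{j-r}\|f-p\|_{C^j}\Big\}.
\end{split}
\end{equation}
For $\widetilde\PP_N$, the estimate holds with $T=0$ and without the regularity assumption.
\end{theorem}

\subsection{The problem without truncation}
A \emph{scaled functional at $x$} is one of the form $\ell f=\sum_{|\alpha|\le r}a_\alpha\eta^{|\alpha|}\partial^\alpha f(x)$, where $\sum a_\alpha^2=1$. In each $\mathcal L_y$ we choose a basis of scaled functionals $\ell_{y,i}$ with orthonormal coefficient vectors $a^{y,i}$, and put $Ef=(\ell_{y,i}f)$.

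Let $\Omega$ be the disjoint union of $\XX$ and the set of pairs $(y,i)$. We give $\XX$ the measure $\mu$, and each pair the mass $\eta^q$. Norms of data vectors and adjoints refer to this measure. The pair $(y,i)$ is regarded as located at $y$, so that $\rho$, $V$ and $\Gamma_j(x)$ make sense on $\Omega$. A ball of radius $t\ge\eta$ in $\Omega$ has measure at most $ct^q$. Let $Uf=(f,Ef)$, a function on $\Omega$. Then $U^*(v,a)=v+E^*a$, which belongs to $H^{-\beta}$ if $v\in L^2$. We define
$$
Q(t)=\eta^{2\beta}b(t)^{-2},\qquad G(t)=\frac1{1+Q(t)},
$$
abbreviate $Q(D)$ and $G(D)$ to $Q$ and $G$, and put
$$
\A(v,a)=UGU^*(v,a)-(v,0).
$$

\begin{prop}\label{inverse}
For scaled functionals $\ell,\ell'$ at $x,y$, acting in the first and second variable respectively,
\begin{equation}\label{G}
|\ell\ell'G|\le c\eta^{-q}(1+\rho(x,y)/\eta)^{-q-2\beta}.
\end{equation}
If the scheme is $\eta$-uniform, then $\A$ is invertible on $L^2(\Omega)$. Its inverse has norm at most $c$ on $L^1$, $L^2$ and $L^\infty$, and
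\begin{equation}\label{Ablock}
\|1_{\Gamma_i(x)}\A^{-1}1_{\Gamma_j(x)}\|_{2\to2}\le c2^{-q|i-j|},\qquad x\in\XX .
\end{equation}
\end{prop}
\begin{proof}
We have $1-G\le Q$, $G\le1/Q$, and $|G^{(j)}(t)|\le c(1+|t|)^{-j}\min(Q,1/Q)$ for $j\ge1$. Write
$$
G(t)=h(\eta t)+(G(t)-1)h(\eta t)+G(t)(1-h(\eta t)),
$$
and decompose the last two terms dyadically. This gives
$$
G(t)=\sum_n\min\{(n\eta)^{2\beta},(n\eta)^{-2\beta}\}H_n(t/n),
$$
where the $H_n$ are bumps and $n$ runs over the numbers $2^l/\eta\ge1$, $l\in\mathbb Z$. By Lemma~\ref{loc}, the contribution of $n$ to $\ell\ell'G$ is at most $c\min\{(n\eta)^{2\beta},(n\eta)^{-2\sigma}\}n^q(1+n\rho)^{-K}$. Since $2\sigma>q$, summation gives \eqref{G}. By Schur's test, $\A$ is bounded and self-adjoint on $L^2(\Omega)$.

Let $v_y$ be normal coordinates at $y$. For a data vector $d$, put
$$
Bd=\sum_{y,i}d_{y,i}\,h(R|v_y|/\eta)\sum_\alpha a^{y,i}_\alpha\frac{(v_y/\eta)^\alpha}{\alpha!},
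$$
where the constant $R$ is so large that different nodes give disjoint supports inside their charts. Then $EBd=d$, and $\|Bd\|_{H^j}\le c\eta^{-j}\|d\|_2$ for integers $j\ge0$. With $[u]=\ip{Qu}u^{1/2}=\eta^\beta\|u\|_b$, interpolation gives
$$
\|Bd\|_2+[Bd]\le c\|d\|_2 .
$$

Suppose that $\A(v,a)=(f,d)$ and $\|(f,d)\|_2\le1$. The function $u=G(v+E^*a)\in H^\beta$ satisfies
$$
u-v=f,\qquad Eu=d,\qquad Qu=E^*a-f .
$$
The data of $u_0=u-Bd$ vanish, so $\|u_0\|_2\le c[u_0]$ by \eqref{zeros}. Hence
$$
[u_0]^2=-\ip f{u_0}-\ip{QBd}{u_0}\le c[u_0].
$$
It follows that $[u]$, $\|u\|_2$ and $\|v\|_2$ are at most $c$. Also, $\|a\|_2^2=\ip{Qu+f}{Ba}\le c\|a\|_2$. Thus $\A$ is bounded below, and being self-adjoint, it has an inverse of norm at most $c$.

To localize the inverse we use the conjugation argument of Combes and Thomas \cite{CT}; see also \cite{Jaf}. Let $0<\delta\le1$ and $\omega=(1+\delta\rho(x,\cdot)/\eta)^q$. Then
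$$
|\omega(y)/\omega(y')-1|\le\delta(1+\rho(y,y')/\eta)^q .
$$
Since $2\beta>q$, \eqref{G} and Schur's test give $\|\omega\A\omega^{-1}-\A\|_{2\to2}\le c\delta$. For a small fixed $\delta$, it follows that $\|\omega\A^{-1}\omega^{-1}\|_{2\to2}\le c$. This proves \eqref{Ablock} for $i\ge j$, and the other case follows by symmetry.

Finally, let $\|F\|_\infty\le1$ and $z=(v,a)=\A^{-1}F$. By \eqref{Ablock}, $\|z\|_{L^2(\Gamma_0(x))}\le c\eta^{q/2}$ for every $x$. This gives $\|a\|_\infty\le c$. Covering $\XX$ by balls of radius $\eta$ and using \eqref{G}, we also get $\|UGU^*z\|_\infty\le c$. The equation $\A z=F$ then gives $\|v\|_\infty\le c$. The bound on $L^1$ follows by duality.
\end{proof}

\subsection{The effect of truncation}
\begin{proof}[Proof of Theorem~\ref{stabtheo}]
Let $w=1_{(-1,1)}$ in the case of $\PP_N$, and $w=h$ in the case of $\widetilde\PP_N$. Put
$$
G_N(t)=\frac{w(t/N)}{w(t/N)+Q(t)},\qquad \R=U(G-G_N)U^*,\qquad \A_N=\A-\R .
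$$
We will show that $\A_N$ is invertible on $L^2(\Omega)$, and that every scaled functional $\ell$, regarded as a distribution, satisfies
\begin{equation}\label{key}
\|\A_N^{-1}UG_N\ell\|_1\le c(1+T\eta^{-c_1\e}).
\end{equation}

We first check that this is enough. If $z=\A_N^{-1}(0,d)$, then $P=G_NU^*z$ lies in $\Pi_N$ and $EP=d$. So $N$ is feasible. Now let $P$ be the minimizer with the data of $f$. The Lagrange multiplier rule gives a vector $a$ such that $P=G_N(P+E^*a)$. Since $p\in\Pi_{N/2}$, we also have $p=G_N(p+Qp)$. With $u=P-p$ and $z=(u-Qp,a)$, it follows that
$$
u=G_NU^*z,\qquad \A_Nz=F:=(Qp,E(f-p)).
$$
By symmetry, $\ell u=\ip{\A_N^{-1}UG_N\ell}F$. We take $\ell u=\eta^{|\alpha|}\partial^\alpha u(x)$ for $|\alpha|\le r$ and $x\in\XX$. Then \eqref{key} gives \eqref{stabest}.

\emph{The case $w=h$.} The function $G-G_N$ vanishes for $|t|\le N/2$, and its $j$-th derivative is $O(|t\eta|^{-2\beta}|t|^{-j})$. As in the proof of \eqref{G},
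$$
|\ell\ell'(G-G_N)|\le c\e\eta^{-q}(1+\rho/\eta)^{-K}.
$$
So $\R$ has norm at most $c\e$ on $L^1$ and $L^2$, and $\|UG_N\ell\|_1\le c$. A Neumann series gives the invertibility of $\A_N$, and \eqref{key} with $T=0$.

\emph{The case $w=1_{(-1,1)}$.} Here
$$
G-G_N=-G(N)S_N-\int_N^\infty G'(\lambda)S_\lambda\,d\lambda .
$$
The right side is the integral of $S_\lambda$ against a measure dominated by $c(\lambda\eta)^{-2\beta}dm(\lambda)$. Therefore, for scaled functionals at $x$ and $y$,
\begin{equation}\label{RV}
|\ell\ell'(G-G_N)|\le cV(x,y).
\end{equation}

Fix $x$, and write $\Gamma_j=\Gamma_j(x)$. For $\lambda\ge N$, let $U_\lambda=Uh(D/(2\lambda))$. Lemma~\ref{loc} with Schur's test, and Lemma~\ref{dirichlet}(a), give respectively
$$
\|1_{\Gamma_i}U_\lambda1_{\Gamma_j}\|_{2\to2}\le c(\lambda\eta)^{r+q/2}2^{-|i-j|},\qquad
\|1_{\Gamma_i}S_\lambda1_{\Gamma_j}\|_{2\to2}\le c2^{-|i-j|/2}.
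$$
Since $US_\lambda U^*=U_\lambda S_\lambda U_\lambda^*$, we may compose these bounds and integrate in $\lambda$. The result is
\begin{equation}\label{Rblock}
\|1_{\Gamma_i}\R1_{\Gamma_j}\|_{2\to2}\le c\e2^{-|i-j|/2}.
\end{equation}
In particular, $\|\R\|_{2\to2}\le c\e$, so that on $L^2$
\begin{equation}\label{neumann}
\A_N^{-1}=\sum_{n\ge0}(\A^{-1}\R)^n\A^{-1}.
\end{equation}

The operator $\R$ need not be small on $L^1$, so we change the norm. Let $s=1/2-c_1\e$ and $\tau=c_2T\eta^{-c_1\e}$. The constants $c_1,c_2$ are chosen below, and $\delta_0$ will be so small that $s\ge1/4$. Define
\begin{gather*}
\|F\|_{(x)}=\sup_j(2^j\eta)^s\|F\|_{L^2(\Gamma_j(x))},\\
\tn F\tn=\inf\Big\{\|F_0\|_1+\tau^{-1}\sum_{l\ge1}\|F_l\|_{(x_l)}\Big\},
\end{gather*}
where the infimum is over all finite decompositions $F=\sum_{l\ge0}F_l$ and all centers $x_l$. Nonempty annuli have $2^j\eta\le c$, and $q/2-s\ge1/2$. So the Schwarz inequality gives $\|F\|_1\le c\|F\|_{(x)}$, whence
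\begin{equation}\label{equiv}
\tn F\tn\le\|F\|_1\le c(1+\tau)\tn F\tn .
\end{equation}
Moreover, $|F|\le|F'|$ implies $\tn F\tn\le\tn F'\tn$.

By Proposition~\ref{inverse}, $\A^{-1}$ is bounded on $L^1$ and for each $\|\cdot\|_{(x)}$. Its norm for $\tn\cdot\tn$ is thus at most a constant $C$ independent of $s$ and $\tau$. By \eqref{Rblock},
$$
\|\R F\|_{(x)}\le\frac{c\e}{1/2-s}\|F\|_{(x)}=\frac c{c_1}\|F\|_{(x)} .
$$
Next, we split $V(x,\cdot)$ by \eqref{V} on $\XX$, and by the regularity assumption on the rest of $\Omega$. Since $T\ge\Theta$, this gives
\begin{equation}\label{row}
\tn V(x,\cdot)\tn\le c\big(\e+\delta_0+\tau^{-1}T\eta^{s-1/2}\big)\le c(\delta_0+1/c_2).
\end{equation}
By \eqref{RV} and Minkowski's inequality, $\tn\R F_0\tn\le c(\delta_0+1/c_2)\|F_0\|_1$. We choose $c_1,c_2$ large and then $\delta_0$ small, so that $\R$ has norm at most $1/(2C)$ for $\tn\cdot\tn$. Then \eqref{neumann} gives $\tn\A_N^{-1}F\tn\le2C\tn F\tn$ for $F\in L^2$. Finally, \eqref{G}, \eqref{RV} and \eqref{row} show that $\tn UG_N\ell\tn\le c$. Now \eqref{key} follows from \eqref{equiv}.
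\end{proof}

\section{Proofs of the main results}\label{proofs}

\begin{proof}[Proof of Theorem~\ref{lower}]
(a) If $M<M_0$, then $\Theta(M,N)\le c\le c\Lambda_N$. Let $M\ge M_0$. On $\Pi_N$, the operator $\PP_N$ is the projection onto the orthogonal complement of the polynomials with zero data, orthogonality being that of $\|\cdot\|_b$. Hence, for $\lambda_k<N$,
$$
\ip{\PP_N\phi_k}{\phi_k}=b(\lambda_k)^2\ip{\PP_N\phi_k}{\phi_k}_b=b(\lambda_k)^2\|\PP_N\phi_k\|_b^2\ge0 .
$$
(In kernel interpolation such numbers are known as leverage scores; see \cite{BBC}.) Theorem~\ref{tracetheo}, and Proposition~\ref{energy} with $u_k=\PP_N\phi_k$, give
$$
N^{(q-1)/2}\Lambda_N\ge cN^{-2\beta}M^{2\sigma/q}N^{q-1+2r}.
$$
This is the required estimate.

(b) Let $n\ge2\sigma/\delta$ be an integer, and let $J-1$ be the dimension of the space of algebraic polynomials of degree $<r+n$. Suppose that a ball of small radius $t$ contains $J$ principal nodes $y_i$, with principal functionals $L_i=\sum a_{i,\alpha}\partial^\alpha$. Choose a unit vector $e$ such that $L=\sum e_iL_i$ annihilates these polynomials in the normal coordinates of the ball. For sufficiently small $t'$, the function
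$$
f=\sum_ie_i\,h(|v_{y_i}|/t')\sum_{|\alpha|=r}a_{i,\alpha}\frac{v_{y_i}^\alpha}{\alpha!}
$$
satisfies $L_if=e_i$ and $\|f\|_{C^r}\le c$. Since $\PP_Nf=h(D/(2N))\PP_Nf$, Taylor's formula and Lemma~\ref{jackson} give
$$
1=L\PP_Nf\le ct^n\|\PP_Nf\|_{C^{r+n}}\le c(tN)^n\Lambda_N .
$$
Thus balls of radius $c_1\Lambda_N^{-1/n}/N$ contain fewer than $J$ principal nodes, and balls of radius $1/N$ contain at most $c\Lambda_N^{q/n}$. A maximal $1/N$-separated set of principal nodes therefore has at least $cM\Lambda_N^{-q/n}$ elements. Part (a) gives $\Lambda_N\ge c\Lambda_N^{-2\sigma/n}\Theta(M,N)$, and the claim follows since $\Lambda_N\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
Once feasibility is known, the lower bounds follow from Theorem~\ref{lower}(a). In \eqref{stabest} we may take $p=h(\eta D)f$. Lemma~\ref{jackson} then gives
\begin{equation}\label{final}
\Lambda_N\le c(1+T\eta^{-c_1\e}).
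\end{equation}
It remains to verify regularity with a suitable $T$. A large $c^*$ makes $\e$ small. By \eqref{V}, each node at which we put $V'=V(x,\cdot)$ adds at most $c\e$ to $\eta^q\sum V'$.

(b) We put $V'=V(x,\cdot)$ at the boundedly many nodes in $\Gamma_0(x)$, and $V''=V(x,\cdot)$ at the others. Lemma~\ref{dirichlet}(b) and Minkowski's inequality show that $Y$ is $(c\e,T)$-regular with
$$
T=c\int(\lambda\eta)^{q/2-2\sigma}\lambda^{(q-1)/2}dm(\lambda)\sim(N\eta)^{q/2}\Theta .
$$
This also proves the assertion about feasibility.

(a) We use $V'$ at the nodes within distance $\eta$ of $x$ or $-x$, and $V''$ at the others. By Lemma~\ref{dirichlet}(c),
$$
V(x,y)\le c\Theta\rho^{-(q+1)/2}(\pi-\rho)^{-(q-1)/2}.
$$
For the remaining nodes $y$, this majorant varies by a bounded factor on each of the disjoint balls $\BB(y,\eta/3)$. Hence, for nonempty $\Gamma_j(x)$ with $j\ge1$,
$$
\eta^q\sum_{y\in Y\cap\Gamma_j(x)}V''(y)^2\le c\Theta^2\int_{2^{j-2}\eta}^\pi\frac{\sin^{q-1}t}{t^{q+1}(\pi-t)^{q-1}}\,dt\le\frac{c\Theta^2}{2^j\eta}.
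$$
So $Y$ is $(c\e,c\Theta)$-regular.

(c) Let $\{z_i\}$ be $3\eta$-separated. Choose $y_i\in\BB(z_i,\eta)$ independently and uniformly. The set $Y=\{y_i\}$ is $\eta$-separated. Fix $x'\in\XX$ and $j\ge1$. Let $\xi_i=\eta^qV(x',y_i)^2$ if $y_i\in\Gamma_j(x')$, and $\xi_i=0$ otherwise. The balls $\BB(z_i,\eta)$ are disjoint, so \eqref{V} gives
$$
\sum_i\mathbb E\xi_i\le B_j:=c\Theta^2/(2^j\eta).
$$
Put $\chi_i=\min(1,\xi_i\log N/B_j)$. Since $e^t\le1+2t$ on $[0,1]$, independence gives $\mathbb E\exp(\sum\chi_i)\le N^2$. Therefore
\begin{equation}\label{event}
\sum_i\chi_i\le R\log N
\end{equation}
with probability at least $1-N^{2-R}$. When \eqref{event} holds, at most $R\log N$ indices have $\chi_i=1$. We call the corresponding nodes exceptional. The sum of $\xi_i$ over the other indices is at most $RB_j$.

Let $\vartheta=\min(1,\sigma-q/2)$. By \eqref{Vtriv},
$$
|V(x,y)-V(x',y)|\le c\e\eta^{-q}(N\rho(x,x'))^\vartheta .
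$$
This is at most $c\e$ if $\rho(x,x')\le N^{-1-q/\vartheta}$. A net of this fineness needs at most $N^c$ points $x'$, and each of them has at most $c\log N$ nonempty annuli. For a large constant $R$, some choice of $Y$ thus satisfies \eqref{event} for all these $x'$ and $j$.

Given $x$, take a nearest net point $x'$. Let $V''=V(x',\cdot)$ at the nodes outside $\Gamma_0(x')$ which are not exceptional for $x'$, and $V''=0$ elsewhere. Let $V'=V(x',\cdot)-V''+c\e$. This shows that $Y$ is $(c\e\log^2N,c\Theta)$-regular. For small $c_3$ we can apply \eqref{final}, and $\eta^{-c_1\e}\le N^{c_1\e}\le c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{critical}]
We have $\dim\Pi_N\sim N^q$ and
$$
\Theta(M,N)=(M^\kappa/N^q)^{2\sigma/(q\kappa)} .
$$
In case (a), Theorem~\ref{lower}(b) shows that the norms of $\PP^{(n)}$ are unbounded, and the Banach--Steinhaus theorem provides $f$.

In case (b), $M_n\sim\eta_n^{-q}$, the numbers $\Theta$ are bounded, and $N_n\eta_n$ is at least a fixed multiple of $N_n^{1-1/\kappa}$. Hence $N_n\eta_n\to\infty$ and $\e\log^2N_n\to0$. By the preceding proof, \eqref{stabest} and \eqref{final} hold for large $n$ with $1+T\eta^{-c_1\e}$ bounded. Thus the operators $\PP^{(n)}$ are uniformly bounded on $C^r$. For a fixed diffusion polynomial $p$, \eqref{stabest} with $f=p$ gives $\|\PP^{(n)}p-p\|_{C^r}=O(\eta_n^{2\beta-r})$. The diffusion polynomials are dense in $C^r$, and the conclusion follows.
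\end{proof}

\begin{proof}[Proof of Theorem~\ref{taper}]
We use \eqref{stabest} for $\widetilde\PP_N$, with $T=0$. The choice $p=h(\eta D)f$ gives the uniform bound. The choice $f=p$ gives convergence on a dense subspace.
\end{proof}

\section{Conclusions}

For separated nodes filling the manifold, a number of coefficients proportional to the number $M$ of nodes makes MSN interpolation feasible. Convergence for all functions in $C^r$ requires order $M^\kappa$, with $\kappa=4\sigma/(4\sigma-q+1)$, and this order is attained on every compact manifold of dimension $q\ge2$. Changing the diagonal weights in the top half of the spectrum restores convergence with $O(M)$ coefficients. The divergence is consistent with the theorems and experiments of \cite{CGM}, whose targets lie in the Sobolev space.

We do not know whether the factor $\eta^{-c\e}$ in Theorem~\ref{upper} can be removed when $N\eta$ is bounded, or whether the nodes need to be moved on manifolds other than the sphere. The circle, and the nonlinear interpolants which arise for $p\ne2$, are not treated here.

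\end{document}
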